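# Jointly Private Welfare Maximization Under Supply and Knapsack Constraints with Near-Optimal Additive Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Dividing scarce resources among individuals is a central application of submodular maximization, and the preferences involved are often sensitive. In this paper, we determine, up to logarithmic factors, the worst-case loss of welfare caused by joint differential privacy. There are $T$ agents and $m$ resources. Each agent has a private finite menu of options, with values in $[0,1]$ and arbitrary non-negative consumption. For $\epsilon\le1$, we propose an $\epsilon$-jointly differentially private algorithm whose allocation is integral, respects all capacities with high probability, and has expected welfare $\mathrm{OPT}-\tilde{\mathcal O}(m/\epsilon)$. We also prove a lower bound of $\Omega(m/\epsilon)$. The upper bound needs no assumption on capacities or bundle sizes, and it allows complements. The running time is polynomial in the length of the menus, which is $2^m$ for arbitrary valuations over $m$ goods. For monotone submodular valuations with total curvature at most $\kappa$ under supply constraints, we give a polynomial-time value-query algorithm with expected welfare $(1-\frac{\kappa}{e}-\gamma)\mathrm{OPT}-\tilde{\mathcal O}(\frac{m}{\gamma\epsilon})$ for any $\gamma\in(0,1)$.

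## 1 Introduction

Let $V=\{1,\dots,m\}$ be a set of goods, with $s_j\ge1$ copies of good $j$. Given valuations $F_1,\dots,F_T:2^V\to[0,1]$ with $F_t(\emptyset)=0$, the welfare maximization problem is

$$\max\Big\{\sum_{t=1}^T F_t(S_t)\ :\ |\{t:j\in S_t\}|\le s_j\ \ \forall j\in V\Big\}.$$

If the valuations are monotone and submodular, this is monotone submodular maximization over a partition matroid on the agent-good pairs. It is the problem for which the continuous greedy algorithm was designed (Vondrák, 2008). Many applications also involve goods that are only useful together, or resources consumed in unequal amounts.

**Example 1.** *A hospital has $m$ limited resources, such as beds, drugs and staff hours. Each patient has a list of possible treatment plans, and each plan has a benefit and a vector of resource needs. The goal is to choose at most one plan per patient so as to maximize the total benefit. The plans given to other patients should not reveal anyone's condition.*

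Sadeghi and Fazel (2021) studied differentially private submodular maximization under matroid and knapsack constraints, aiming at the best approximation ratio together with a small additive loss. Submodular welfare fits their framework, but there their additive term exceeds the optimal value. The difficulty lies in the privacy notion, since a good allocation reveals what its recipients want (Hsu et al., 2014). The appropriate notion is *joint* differential privacy, which protects each agent against all the others combined. We show that its cost is about $1/\epsilon$ units of welfare per resource, however large the market and however complicated the preferences.

### 1.1 Preliminaries

**Notations.** We write $[T]=\{1,\dots,T\}$ and $(z)_+=\max\{z,0\}$. For vectors, $\preceq$ and $\vee$ are the coordinate-wise order and maximum. The all-ones vector is $\mathbf 1$, the indicator vector of $S$ is $\mathbf 1_S$, and $\mathrm{KL}$ is the relative entropy. Running times count operations on real numbers.

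**Knapsack constraints.** There are $m$ resources, each scaled to have capacity $1$. Agent $t$ has a private *menu* of at most $N$ options, where $N$ is public. Option $o$ has a value $F_t(o)\in[0,1]$ and a consumption vector $a_t(o)\in[0,1]^m$. (An option that exceeds a capacity on its own is discarded.) Every menu contains an option $\emptyset$ with zero value and zero consumption.

An allocation $(o_1,\dots,o_T)$ is feasible if $\sum_ta_t(o_t)\preceq\mathbf 1$. Its welfare $W$ is $\sum_tF_t(o_t)$ if it is feasible, and $0$ otherwise. A *fractional allocation* gives each agent a lottery $x_t$ over its menu, and functions of options are extended to lotteries by taking expectations. We denote the integral and fractional optima by $\mathrm{OPT}$ and $\mathrm{LP}$, so that $W\le\mathrm{OPT}\le\mathrm{LP}$.

**Supply constraints.** The problem displayed above is the special case in which the options are bundles $S\subseteq V$, and $S$ consumes $1/s_j$ of each resource $j\in S$. We may assume that $s_j\le T$.

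**Parameters.** Throughout, $T\ge2$, $N\ge3$ and $0<\epsilon\le1$. For a failure probability $0<\zeta\le\frac12$, we set

$$L=\big\lceil\log_2(Tm\ln N/\zeta)\big\rceil .$$

Then $L\ge3$, $2^L\ge2T\ln N$, $e^L\ge5Tm$ and $2e^{-L}\le\zeta$. In our bounds, $\tilde{\mathcal O}$ hides powers of $L$.

**Submodular functions and total curvature.** A set function is monotone submodular if its marginal gains are non-negative and do not increase as the set grows. Its multilinear extension is $f(x)=\mathbb E_{S\sim x}[F(S)]$, where $S$ contains each $j$ independently with probability $x_j$. The gradient of $f$ is non-negative and order-reversing (Calinescu et al., 2011). Hence $\langle\nabla f(y),y-x\rangle\le f(y)-f(x)$ for $x\preceq y$. The total curvature of $F$ is at most $\kappa\in[0,1]$ if $F(V)-F(V\setminus\{j\})\ge(1-\kappa)F(\{j\})$ for all $j$.

### 1.2 Related work

**Non-private submodular welfare.** Vondrák (2008) obtained the ratio $1-\frac1e$, and any better constant requires exponentially many value queries (Mirrokni et al., 2008). Sviridenko et al. (2017) approached the ratio $1-\frac\kappa e$ under a matroid constraint by splitting off a linear part of the objective.

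**Differentially private submodular maximization.** Gupta et al. (2010), Mitrovic et al. (2017), Sadeghi and Fazel (2021) and Zadicario and Milo (2026) select a single public set on behalf of all individuals. In our setting, each individual receives a separate output.

**Jointly private allocation.** Joint privacy was defined by Kearns et al. (2014). The closest results to ours are as follows:

1. For unit-demand agents and $s$ copies of each good, Hsu et al. (2014) lose $\alpha T$ provided that $s\ge\tilde\Omega(\frac1{\alpha^3\epsilon})$. They prove an analogous result for gross substitutes. They ask how to go beyond this class, since market-clearing prices may then fail to exist.
2. For bundles of size at most $d$, Hsu et al. (2016) lose $\tilde{\mathcal O}(md/\epsilon)$ under $(\epsilon,\delta)$-privacy. For general valuations, this is $\tilde{\mathcal O}(m^2/\epsilon)$. The guarantee is for a fractional allocation, which may exceed the supplies by a total of the same order.
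3. For packing problems with demands at most $1$ and supplies at least $s$, Huang and Zhu (2018, 2019) lose $\alpha T$ under $(\epsilon,\delta)$-privacy provided that $s\ge\tilde\Omega(\frac{\sqrt m}{\alpha\epsilon})$. Up to logarithmic factors, their loss is smaller than ours when $T<s\sqrt m$ and larger when $T>s\sqrt m$.

### 1.3 Contributions

Our contributions are as follows:

- In Section 3, we propose the Jointly Private Anneal and Commit (JPAC) algorithm for $m$ knapsack constraints. It satisfies pure $\epsilon$-joint privacy, its integral allocation is feasible with probability at least $1-\zeta$, and $\mathbb E[W]\ge\mathrm{OPT}-\mathcal O(mL^5/\epsilon)$. This answers the question of Hsu et al. (2014) for all valuations with values in $[0,1]$, as far as the achievable welfare is concerned. The running time is polynomial in the menu length $N$.
- In Section 3.4, we show that a loss of $\Omega(m/\epsilon)$ is necessary once $T\ge2m/\epsilon$, even if each agent wants at most one specific good. Thus, complements and large bundles raise the worst-case cost of privacy by at most logarithmic factors.
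- In Section 4, we propose the Jointly Private Continuous Greedy (JPCG) algorithm for monotone submodular valuations under supply constraints. It uses value queries, runs in polynomial time, and obtains $(1-\frac\kappa e-\gamma)\mathrm{OPT}-\tilde{\mathcal O}(\frac m{\gamma\epsilon})$ with the same privacy and feasibility guarantees.

Near-optimal *prices* are easy to publish, because the dual objective has bounded sensitivity whatever the bundle sizes are. The obstacle is that they do not determine a good *allocation*: a tiny price error can send all indifferent agents to the same resource.

We overcome this in three steps. First, we repeatedly double an entropic regularizer, centering each new term at the agents' latest responses. Each doubling costs only as much welfare as the error of one price vector. Second, a random third of the remaining agents commit to an option, and we show that the others can absorb their rounding errors. Third, a private auction removes a few agents to restore feasibility.

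## 2 Joint differential privacy

A dataset $D$ lists the menus of the $T$ agents. We write $\mathcal A(D)_{-t}$ for the options that algorithm $\mathcal A$ assigns to the agents other than $t$.

**Definition 1.** *(Kearns et al., 2014) An algorithm $\mathcal A$ is $(\epsilon,\delta)$-jointly differentially private if, for every $t$, all $D,D'$ that differ only in agent $t$, and every event $E$,*

$$\mathbb P[\mathcal A(D)_{-t}\in E]\le e^\epsilon\,\mathbb P[\mathcal A(D')_{-t}\in E]+\delta .$$

*We omit $\delta$ when it is zero.*

In our algorithms, a trusted curator publishes a transcript and keeps independent secret random coins for each agent. An agent's *record* consists of its data and its coins. We call a transcript $\epsilon$-differentially private if replacing any one record changes its density by a factor of at most $e^\epsilon$.

**Theorem 1 (Billboard lemma).** *(Hsu et al., 2014) If the transcript is $\epsilon$-differentially private, and each agent's option is a function of the transcript and that agent's record, then the algorithm is $\epsilon$-jointly differentially private.*

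Once the earlier messages are fixed, an agent's contribution to the next message will depend only on its own record. We can therefore bound the density ratios message by message and multiply them.

Most messages come from the exponential mechanism (McSherry and Talwar, 2007). We recall two known properties, the second from Kalai and Vempala (2006) and de Klerk and Laurent (2018).

**Lemma 1.** *Let $B\subset\mathbb R^m$ be a cube, let $\Phi:B\to\mathbb R$ be continuous, and let $p\in B$ have density proportional to $e^{-\beta\Phi(p)}$.*

*(i) Adding to $\Phi$ a function with values in an interval of length $c$ changes the density by a factor of at most $e^{\beta c}$. This also holds if $B$ is a finite set.*

*(ii) If $\Phi$ is convex, then $\mathbb E[\Phi(p)]\le\min_B\Phi+m/\beta$.*

*Proof.* For (i), we may take the interval to be $[0,c]$. Both $e^{-\beta\Phi(p)}$ and the normalizing constant are then multiplied by numbers in $[e^{-\beta c},1]$.

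For (ii), translate so that the minimum is $\Phi(0)=0$, and let $Z(\beta)=\int_Be^{-\beta\Phi}$. For $c\ge1$, we have $B/c\subseteq B$ and $c\Phi(q/c)\le\Phi(q)$. Hence $Z(c\beta)\ge c^{-m}Z(\beta)$. Differentiating at $c=1$ gives $\mathbb E[\Phi(p)]=-Z'(\beta)/Z(\beta)\le m/\beta$. □

**Theorem 2 (Log-concave sampling).** *(Bassily et al., 2014) Let $\Phi$ be a convex Lipschitz function on a cube $B\subset\mathbb R^m$, given by an evaluation oracle. One can sample from a density that is everywhere within a factor $e^{\xi}$ of the density proportional to $e^{-\Phi}$, in time polynomial in $m$, $1/\xi$, the Lipschitz constant and the diameter of $B$.*

## 3 Jointly private welfare maximization under knapsack constraints

In this section, we first show how to compute lotteries and commit agents to them (Section 3.1), and how to restore feasibility (Section 3.2). We then combine these steps (Section 3.3) and prove the lower bound (Section 3.4).

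The menus change during the algorithm, so we need a slightly more general object. A *market* $M$ gives each agent a menu of at most $N$ options, with consumption vectors in $[0,1]^m$ and real *scores* $w_t(o)$. Each menu has an exit option $\bot$ that consumes nothing and satisfies $w_t(\bot)\ge c_t-2$, where $c_t=\max_ow_t(o)$. We write $w(x)=\sum_tw_t(x_t)$, and $\mathrm{LP}(M)$ is the maximum of $w(x)$ over feasible fractional allocations.

Initially every agent is *free*: it has its original menu, with $w_t=F_t$ and $\bot=\emptyset$. When it *commits* to an option $X_t$, its menu is replaced by two options. These are $X_t$ with score $F_t(X_t)$, and a new exit option with score $F_t(X_t)-2$.

### 3.1 Private Annealing (PA) algorithm

The PA algorithm is presented in Algorithm 1. Cummings et al. (2016) used regularization to encode an allocation by prices. Geometrically growing regularizers were used in convex optimization by Allen-Zhu (2018), and in private convex optimization by Feldman et al. (2020). Here they act on the secret lotteries, and only prices are published. The small weight on $\bot$ keeps the sensitivity bounded as they accumulate.

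**Algorithm 1** Private Annealing (PA) algorithm

> **Input:** a market $M$ and $\beta>0$.
>
> **Initialization:** $B=[0,3T]^m$, $\ \tau_i=2^{i-L}/L$, $\ U_t^{(0)}(x)=w_t(x)-\tau_0\mathrm{KL}(x\,\|\,\text{uniform})$.
>
> **for** $i=0,1,\dots,L$ **do**
> 1. Let $u_t^{(i)}(p)=\max_x\{U_t^{(i)}(x)-\langle p,a_t(x)\rangle\}$, where $x$ ranges over lotteries, and let $x_t^{(i)}(p)$ be the maximizer.
> 2. Publish $p^{(i)}\in B$ with density proportional to $e^{-\beta\Phi_i(p)}$, where $\Phi_i(p)=\langle\mathbf 1,p\rangle+\sum_tu_t^{(i)}(p)$.
> 3. Set $\pi_t^{(i)}=(1-2^{-L})\,x_t^{(i)}(p^{(i)})+2^{-L}\mathbf 1_\bot$.
> 4. Set $U_t^{(i+1)}(x)=U_t^{(i)}(x)-\tau_i\mathrm{KL}(x\,\|\,\pi_t^{(i)})$.
>
> **Output to agent $t$:** $y_t=x_t^{(L)}(p^{(L)})$.

**Lemma 2.** *Each draw in Algorithm 1 is $6\beta$-differentially private. Moreover, there is a feasible fractional allocation $x^*$, determined by $M$ and the published prices, such that*

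$$\mathbb E[w(x^*)]\ge\mathrm{LP}(M)-2-\frac{Lm}\beta,\qquad\mathbb E\Big[\sum_t\mathrm{KL}(x_t^*\,\|\,y_t)\Big]\le\frac{Lm}\beta .$$

*Proof.* Since $\tau_0+\sum_{l<i}\tau_l=\tau_i$, the function $U_t^{(i)}$ is a linear function plus $\tau_i$ times the entropy. Thus $u_t^{(i)}$ is a convex log-sum-exp function, and $x_t^{(i)}(p)$ is a softmax distribution with full support. For every lottery $x$, we have

$$u_t^{(i)}(p)=U_t^{(i)}(x)-\langle p,a_t(x)\rangle+\tau_i\mathrm{KL}\big(x\,\|\,x_t^{(i)}(p)\big).\tag{1}$$

For $p\succeq0$ and $i\le L$, using $\pi_t^{(l)}(\bot)\ge2^{-L}$ and $\sum_{l<i}\tau_l\le1/L$, we obtain

$$c_t\ge u_t^{(i)}(p)\ge U_t^{(i)}(\mathbf 1_\bot)\ge c_t-2-\tau_0\ln N-\ln2\ge c_t-3.\tag{2}$$

Replacing one record therefore changes $\Phi_i$ by a function with values in an interval of length $6$. Privacy follows from Lemma 1(i).

Let $z^{(i)}$ maximize $\sum_tU_t^{(i)}(z_t)$ over feasible fractional allocations, and let $V_i$ be the maximum. The allocation in which everyone exits is strictly feasible, so Lagrangian duality gives $V_i=\min_{p\succeq0}\Phi_i(p)$. By (2), $\Phi_i(p)-\Phi_i(0)\ge\|p\|_1-3T$, so the minimum is attained in $B$.

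Define $e_i=\Phi_i(p^{(i)})-V_i$. Lemma 1(ii) gives $\mathbb E[e_i]\le m/\beta$. Summing (1) over the agents and using the feasibility of $z^{(i)}$, we get

$$\tau_i\sum_t\mathrm{KL}\big(z_t^{(i)}\,\|\,x_t^{(i)}(p^{(i)})\big)\le e_i.\tag{3}$$

For $i<L$, we can now write

$$V_{i+1}\overset{(a)}\ge V_i-\tau_i\sum_t\mathrm{KL}(z_t^{(i)}\|\pi_t^{(i)})\overset{(b)}\ge V_i-e_i-\tau_iT\ln\frac1{1-2^{-L}}\overset{(c)}\ge V_i-e_i-\tau_i,$$

where (a) evaluates the new objective at $z^{(i)}$, (b) uses (3) and the definition of $\pi_t^{(i)}$, and (c) uses $2^L\ge2T$.

We also have $V_0\ge\mathrm{LP}(M)-T\tau_0\ln N\ge\mathrm{LP}(M)-1$. Take $x^*=z^{(L)}$. Since $w(x^*)\ge V_L$, summing over $i$ proves the first bound. The second bound is (3) with $\tau_L=1/L$. □

The allocation $x^*$ appears only in the analysis. Rounding all the lotteries $y_t$ at once could leave errors of order $\sqrt T$. The next lemma shows that rounding a random third of them is much cheaper.

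**Lemma 3.** *Let $M$ be a market of free and committed agents, let $x^*$ be a feasible fractional allocation, and let $H=\sum_t\mathrm{KL}(x_t^*\|y_t)$ for given lotteries $y_t$. Suppose that each free agent independently, with probability $\frac13$, commits to an option $X_t\sim y_t$. The resulting market $M'$ satisfies*

$$\mathbb E[\mathrm{LP}(M')]\ge w(x^*)-3H-4mL .$$

*Proof.* For $q\succeq0$, let $\phi_t(q)=\max_o\{w_t(o)-\langle q,a_t(o)\rangle\}$ and $\Psi(q)=\langle\mathbf 1,q\rangle+\sum_t\phi_t(q)$. Define $\Psi'$ in the same way for $M'$. By duality, $\mathrm{LP}(M')=\min_{q\succeq0}\Psi'(q)$. Since $\Psi'(q)-\Psi'(0)\ge\|q\|_1-2T$, the minimum is attained in $[0,3T]^m$. Rounding a minimizer up to integers raises $\Psi'$ by at most $m$. Therefore, with $Q=\{0,1,\dots,3T\}^m$,

$$\mathrm{LP}(M')\ge\min_{q\in Q}\Psi'(q)-m.\tag{4}$$

Fix $q\in Q$. If a free agent commits to $o$, its term $\phi_t(q)$ decreases by exactly $3r_t(o)$, where

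$$3r_t(o)=\phi_t(q)-F_t(o)+\min\{\langle q,a_t(o)\rangle,2\}.$$

For a free agent, $\phi_t(q)$ and $F_t(o)$ lie in $[0,1]$. Together with the definition of $\phi_t$, this gives $r_t(o)\in[0,1]$. By the feasibility of $x^*$,

$$\Psi(q)-w(x^*)\ge\sum_t\big[\phi_t(q)-w_t(x_t^*)+\langle q,a_t(x_t^*)\rangle\big]\ge3\sum_{t\text{ free}}r_t(x_t^*),$$

because every bracket is non-negative, and is at least $3r_t(x^*_t)$ when $t$ is free. Let $\chi_t$ indicate that $t$ commits. It follows that

$$w(x^*)-\Psi'(q)\le3Z_q,\qquad Z_q=\sum_{t\text{ free}}\big[\chi_tr_t(X_t)-r_t(x_t^*)\big].\tag{5}$$

For each free agent, we have

$$\mathbb E\big[e^{\chi_tr_t(X_t)}\big]\overset{(a)}\le e^{(1-1/e)r_t(y_t)}\overset{(b)}\le\frac1{\mathbb E_{o\sim y_t}[e^{-r_t(o)}]}\overset{(c)}\le e^{r_t(x_t^*)+\mathrm{KL}(x_t^*\|y_t)},$$

where (a) uses $e^r\le1+(e-1)r$ on $[0,1]$ and $\frac{e-1}3\le1-\frac1e$, (b) uses $e^{-r}\le1-(1-\frac1e)r$ on $[0,1]$, and (c) is Jensen's inequality under $x_t^*$. By independence, $\mathbb E[e^{Z_q}]\le e^H$. Hence

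$$\mathbb E\big[\max_{q\in Q}Z_q\big]\le\ln\sum_{q\in Q}\mathbb E[e^{Z_q}]\le H+m\ln(3T+1)\le H+mL.$$

Combining this with (4) and (5) completes the proof. □

### 3.2 Private Exit Auction (PEA) algorithm

Suppose that all agents have committed, and write $a_t=a_t(X_t)$. We measure the distance from feasibility by

$$k^*=\min\Big\{\sum_td_t\ :\ d\in[0,1]^T,\ \sum_t(1-d_t)a_t\preceq\mathbf 1\Big\}.$$

Algorithm 2 is an ascending auction, like that of Hsu et al. (2014), but with artificial random budgets. Exit probabilities grow exponentially with the price, as in online covering (Buchbinder and Naor, 2009). The auction measures unused capacity in money, which makes its sensitivity independent of the bundle sizes.

**Algorithm 2** Private Exit Auction (PEA) algorithm

> **Input:** options $X_t$ with consumption vectors $a_t$.
>
> **Initialization:** $\eta=\frac1{6L}$, $\ R=14L^2$, $\ \nu=\frac{4LR}\epsilon$, $\ \Gamma=\nu(L+\ln(mR))$. Every resource is open and has price $\lambda_j=1/m$. Agent $t$ draws a secret budget $\theta_t=L-E_t$, where $E_t$ is exponential with mean $1$. It is *in* while $\langle\lambda,a_t\rangle<\theta_t$, and *out* otherwise.
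>
> **for** $r=1,\dots,R$ **do**
> 1. For every $j$, compute $\sigma_j=\lambda_j\big(1-\sum_{t\text{ in}}a_{tj}\big)$ and publish $\sigma_j+Y_{rj}$, where $Y_{rj}$ is independent Laplace noise of scale $\nu$.
> 2. Close every open resource with $\sigma_j+Y_{rj}\ge\Gamma$.
> 3. Multiply the price of every resource that is still open by $1+\eta$.
>
> **Output to agent $t$:** $X_t$ if it is in at the final prices, and $\emptyset$ otherwise.

**Lemma 4.** *The transcript of Algorithm 2 is $\frac\epsilon2$-differentially private. Its allocation is feasible with probability at least $1-e^{-L}$, and the expected number of agents who end up out is $\mathcal O(Lk^*+mL^5/\epsilon)$.*

*Proof.* An agent who is in contributes a vector of $\ell_1$ norm $\langle\lambda,a_t\rangle<L$ to $\sigma$. Replacing a record thus changes $\sigma$ by at most $2L$ in $\ell_1$ norm. The total privacy loss of the Laplace mechanisms is at most $2LR/\nu=\epsilon/2$.

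With probability at least $1-e^{-L}$, we have $|Y_{rj}|\le\Gamma$ for all $r,j$. In this case, a resource closes only when $\sigma_j\ge0$, and its load can only fall afterwards. A resource that never closes has final price $(1+\eta)^R/m\ge e^{2L}/m\ge TL$. Each remaining agent then uses at most $1/T$ of it. This proves feasibility.

We now count the exits. Let $z_t^{(r)}=\langle\lambda,a_t\rangle$ at the start of round $r$, and let $I_t^{(r)}$ indicate that $t$ is out at that time. We denote their final values by $z_t=z_t^{(R+1)}$ and $I_t$. Let $d$ attain $k^*$. If the price of $j$ rises in round $r$, then

$$\lambda_j\sum_t(I_t^{(r)}-d_t)a_{tj}\le\sigma_j\le\Gamma+|Y_{rj}|,$$

where the first inequality uses $\sum_t(1-d_t)a_{tj}\le1$. Multiplying by $\eta$ and summing over all price rises, we obtain

$$\sum_t\sum_r(I_t^{(r)}-d_t)\big(z_t^{(r+1)}-z_t^{(r)}\big)\le\eta\sum_{r,j}(\Gamma+|Y_{rj}|).$$

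Let $A_t$ be the total increase of $z_t^{(r)}$ over the rounds that $t$ begins out, capped at $L$. The total increase over the rounds that it begins in is at most $(1+\eta)L\le2L$. So the term of agent $t$ on the left is at least $(1-d_t)A_t-2Ld_t\ge A_t-3Ld_t$. Therefore,

$$\sum_t\mathbb E[A_t]\le3Lk^*+\eta Rm(\Gamma+\nu)=\mathcal O(Lk^*+mL^5/\epsilon).\tag{6}$$

It remains to relate $I_t$ to $A_t$. Define the overshoot $O_t=(\min\{z_t,L\}-\theta_t)_+$. An agent who starts in exceeds its budget by at most $\eta L=\frac16$ when it first goes out. An agent who starts out initially exceeds it by at most $(1-\theta_t)_+$, since $z_t^{(1)}\le1$. Hence

$$O_t\le A_t+\tfrac16I_t+(1-\theta_t)_+,\qquad\mathbb E[(1-\theta_t)_+]=e^{1-L}\le\tfrac1T.\tag{7}$$

For every fixed number $z$, the exponential distribution satisfies

$$\mathbb P[\theta_t\le z]=\min\{1,e^{z-L}\}=\mathbb E[(\min\{z,L\}-\theta_t)_+].\tag{8}$$

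The final cost $z_t$ depends on $\theta_t$, but privacy makes this dependence weak. Let $\tilde z$ be the final cost of agent $t$ in an independent run in which its budget is set to $0$. Conditionally on any value of $\theta_t$, the law of $z_t$ is within a factor $e^{\epsilon/2}$ of the law of $\tilde z$. Applying this before and after (8), we get

$$\mathbb E[I_t]\le e^{\epsilon/2}\,\mathbb P[\theta_t\le\tilde z]=e^{\epsilon/2}\,\mathbb E[(\min\{\tilde z,L\}-\theta_t)_+]\le e^\epsilon\,\mathbb E[O_t]\le3\,\mathbb E[O_t].$$

With (7), this gives $\mathbb E[I_t]\le6(\mathbb E[A_t]+1/T)$. Summing over $t$ and using (6) proves the claim. □

### 3.3 Jointly Private Anneal and Commit (JPAC) algorithm

**Algorithm 3** Jointly Private Anneal and Commit (JPAC) algorithm

> **Input:** the menus, $\epsilon$ and $\zeta$.
>
> **Initialization:** all agents are free, and $\beta=\frac\epsilon{48L(L+1)}$.
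>
> **repeat** $2L$ **times**
> 1. Run Algorithm 1 on the current market, drawing each price vector by Theorem 2 with $\xi=3\beta$.
> 2. Each free agent independently, with probability $\frac13$, commits to an option $X_t\sim y_t$.
>
> Commit every remaining free agent to $X_t=\emptyset$.
>
> **Output:** the result of Algorithm 2 on $X_1,\dots,X_T$.

Lemmas 2, 3 and 4 together yield our main result.

**Theorem 3.** *Consider $m$ knapsack constraints and arbitrary menus of at most $N$ options with values in $[0,1]$. For $0<\epsilon\le1$, Algorithm 3 is $\epsilon$-jointly differentially private, its allocation is feasible with probability at least $1-\zeta$, and*

$$\mathbb E[W]\ge\mathrm{LP}-\mathcal O\Big(\frac{mL^5}\epsilon\Big)\ge\mathrm{OPT}-\mathcal O\Big(\frac{mL^5}\epsilon\Big).$$

*Its running time is polynomial in $T,m,N,L$ and $1/\epsilon$. In particular, for arbitrary valuations $F_t:2^V\to[0,1]$ with $F_t(\emptyset)=0$ and arbitrary supplies, the loss is $\mathcal O(\frac m\epsilon\ln^5\frac{Tm}\zeta)$.*

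*Proof.* There are $2L(L+1)$ price draws, each with privacy loss at most $6\beta+2\xi=12\beta$. Their total is $\epsilon/2$, and Algorithm 2 adds $\epsilon/2$. Theorem 1 gives joint privacy. Each $\Phi_i$ has a closed form with polynomially many terms and is $(T+1)\sqrt m$-Lipschitz, so Theorem 2 gives the running time.

For the utility bound, first suppose that the draws are exact. By Lemmas 2 and 3, each repetition lowers the expected value of the market by at most

$$2+\frac{4Lm}\beta+4mL=\mathcal O\Big(\frac{mL^3}\epsilon\Big).$$

The expected number of agents who remain free is $T(2/3)^{2L}\le1$. Committing one of them to $\emptyset$ lowers the value by at most $1$. Thus the final market $M_f$ satisfies $\mathbb E[\mathrm{LP}-\mathrm{LP}(M_f)]\le\mathcal E$, where $\mathcal E=\mathcal O(mL^4/\epsilon)$.

Let $W_0=\sum_tF_t(X_t)$. Every exit in $M_f$ costs $2$, so $\mathrm{LP}(M_f)=W_0-2k^*$. The same fractional exits cost at most $k^*$ in the original problem, so $\mathrm{LP}\ge W_0-k^*$. It follows that

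$$\mathbb E[k^*]\le\mathcal E,\qquad\mathbb E[W_0]\ge\mathrm{LP}-\mathcal E.$$

By Lemma 4, the auction removes expected value $\mathcal O(L\mathcal E+mL^5/\epsilon)$. Infeasible outcomes cost at most $Te^{-L}\le1$ in expectation. Hence $\mathbb E[\mathrm{LP}-W]=\mathcal O(mL^5/\epsilon)$.

Finally, the approximate draws change the density of the whole execution by a factor of at most $e^{2L(L+1)\xi}=e^{\epsilon/8}\le2$. Since $\mathrm{LP}-W\ge0$ always holds, its expectation at most doubles. Likewise, the probability of infeasibility is at most $2e^{-L}\le\zeta$. □

If feasibility must hold with certainty, the curator can give everyone $\emptyset$ whenever the allocation is infeasible. This changes the output with probability at most $\zeta$. The resulting algorithm is $(\epsilon,4\zeta)$-jointly private and has the same welfare.

### 3.4 Lower bound

**Theorem 4.** *Let $\epsilon\le1$, $\delta\le\epsilon/100$, $s=\lfloor1/\epsilon\rfloor$ and $T\ge2ms$, and let every good have supply $s$. Consider any $(\epsilon,\delta)$-jointly private algorithm that is feasible with probability at least $\frac12$ on every input. There is an instance, in which each agent wants at most one specific good, such that $\mathrm{OPT}=ms$ and*

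$$\mathbb E[W]\le\tfrac{12}{13}\mathrm{OPT}\le\mathrm{OPT}-\frac m{26\epsilon}.$$

*Proof.* Assign two groups of $s$ agents to each good $j$, with all groups disjoint. An *active* agent in these groups has value $1$ for bundles containing $j$ and value $0$ for other bundles. All other agents have the zero valuation. For $\iota\in\{1,2\}^m$, let $D_\iota$ activate group $\iota_j$ of each good $j$. Its optimum is $ms$. Let $n_j(\iota)$ be the expected number of active agents of good $j$ who do not receive it.

Fix $j$, and let $\iota,\iota'$ differ only in coordinate $j$. Let $D$ activate both groups of $j$ and agree with $D_\iota$ elsewhere. A feasible allocation leaves at least $s$ of these $2s$ agents without $j$. So on $D$, their probabilities of missing $j$ sum to at least $s/2$.

For an agent $t$ in group $\iota_j$, the datasets $D$ and $D_\iota$ differ in $s$ agents other than $t$. Applying Definition 1 $s$ times gives

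$$\mathbb P_D[t\text{ misses }j]\le e\big(\mathbb P_{D_\iota}[t\text{ misses }j]+s\delta\big).$$

The same holds for the other group with $\iota'$. Summing over both groups, we obtain

$$\frac{n_j(\iota)+n_j(\iota')}2\ge\frac s{4e}-s^2\delta\ge\frac s{13}.$$

Thus the average of $\sum_jn_j(\iota)$ over all $\iota$ is at least $ms/13$, and some $D_\iota$ attains this loss. The last inequality of the theorem uses $s\ge\frac1{2\epsilon}$. □

## 4 Jointly private submodular welfare maximization

In this section, the constraints are supply constraints, and each $F_t$ is monotone submodular with curvature at most $\kappa$ and is given by a value oracle. Listing all bundles would take exponential time. We instead use a continuous greedy algorithm to build short menus privately, and then apply Theorem 3.

Let $f_t$ be the multilinear extension of $F_t$. Following Sviridenko et al. (2017) and Sadeghi and Fazel (2021), we set

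$$\ell_{tj}=F_t(V)-F_t(V\setminus\{j\}),\qquad g_t(x)=f_t(x)-\langle\ell_t,x\rangle.$$

Then $g_t$ is the multilinear extension of a monotone submodular function, $g_t(0)=0$, and $g_t(\mathbf 1_S)\le\kappa F_t(S)$.

Algorithm 4 draws on four known ideas. Its update is proportional response (Wu and Zhang, 2007). It takes gradients at the end of a step (Ene et al., 2019), and it gives $g_t$ a time-dependent weight (Feldman, 2021). Its privacy loss is bounded by a telescoping sum of each agent's gains (Gupta et al., 2010).

Let $\Lambda=\ln(Tm/\zeta)$, and let $C$ be a sufficiently large absolute constant. We assume $\epsilon,\gamma\ge1/T$, since otherwise the empty allocation meets the guarantee of Theorem 5.

**Algorithm 4** Jointly Private Continuous Greedy (JPCG) algorithm

> **Input:** value oracles for the $F_t$, the supplies, $\epsilon$, $\gamma$ and $\zeta$.
>
> **Initialization:** $K=\lceil\frac{2\ln T+1}\gamma\rceil$, $\ \beta'=\frac\epsilon{16K}$, $\ G=\lceil\frac{C\Lambda}{\beta'}\rceil$, $\ \omega_k=(1+\frac1K)^{k-1-K}$, $\ x_t^{(0)}=0$, $\ v_t^{(1)}=\frac1T\mathbf 1$.
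>
> **for** $k=1,\dots,K$ **do**
> 1. Set $x_t^{(k)}=x_t^{(k-1)}+\frac1Kv_t^{(k)}$.
> 2. Compute an estimate $\hat h_t^{(k)}$ of $h_t^{(k)}=\omega_k\nabla g_t(x_t^{(k)})+\ell_t$.
> 3. Agent $t$ bids $b_{tj}=v_{tj}^{(k)}\hat h_{tj}^{(k)}$ on each good $j$. If this would bring the sum of all its bids so far above $2K$, it bids zero instead.
> 4. Let $\psi_j(p)=s_jp-\sum_t\min\{p,b_{tj}\}$. For each $j$, publish $p_j\in\{\frac1T,\frac2T,\dots,2T+G\}$ with probability proportional to $e^{-\beta'|\psi_j(p_j)-G|}$.
> 5. Let $v_{tj}^{(k+1)}$ be the projection of $b_{tj}/p_j$ onto $[\frac1T,1]$.
>
> Agent $t$ forms a menu from $\emptyset$ and $\lceil CT^2\Lambda\rceil$ independent bundles $S\sim x_t^{(K)}$.
>
> **Output:** the result of Algorithm 3 on these menus, with privacy parameter $\epsilon/2$.

Each $h_{tj}^{(k)}$ is the mean of a $[0,1]$-valued random variable that can be sampled with value queries. In step 2, we average $\mathcal O(T^2m^2\ln(TmK))$ samples and add $\frac1{2Tm}$. The estimates always lie in $[0,2]$. By Hoeffding's inequality, with probability at least $1-\frac1{4T}$, they all satisfy

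$$h_{tj}^{(k)}\le\hat h_{tj}^{(k)}\le h_{tj}^{(k)}+\frac1{Tm}.\tag{9}$$

**Lemma 5.** *The prices published in the loop of Algorithm 4 are $\frac\epsilon2$-differentially private. With probability at least $1-\frac1{2T}$, we have $\sum_tx_{tj}^{(K)}\le s_j+1$ for all $j$, and*

$$\sum_tf_t(x_t^{(K)})\ge\Big(1-\frac\kappa e-\gamma\Big)\mathrm{OPT}-2mG-1.$$

*Proof.* Fix a transcript, and let $b$ and $b'$ be the bids made along it by two possible records of agent $t$. The two versions of $|\psi_j-G|$ differ by at most $b_{tj}+b'_{tj}$ everywhere. By Lemma 1(i), the privacy loss of that draw is at most $2\beta'(b_{tj}+b'_{tj})$. Each record bids at most $2K$ in total, so the overall loss is at most $8K\beta'=\epsilon/2$.

The function $\psi_j$ is $T$-Lipschitz, with $\psi_j(0)=0$ and $\psi_j(2T+G)\ge G$. Hence some grid point has $|\psi_j-G|\le1$. A draw therefore violates

$$0\le\psi_j(p_j)\le2G\tag{10}$$

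with probability at most $T(2T+G)e^{-\beta'(G-1)}$. Since $K$ and $1/\beta'$ are polynomially bounded in $T$, this is at most $\frac1{4TKm}$ for large $C$. From now on, we assume that (9) and (10) hold throughout.

We have $\langle h_t^{(k)},v_t^{(k)}\rangle\le\langle\nabla f_t(x_t^{(k)}),v_t^{(k)}\rangle\le K\big(f_t(x_t^{(k)})-f_t(x_t^{(k-1)})\big)$. With (9), the bids of each agent thus sum to at most $K+K/T$, and the cap in step 3 is never triggered. By (10),

$$\sum_tv_{tj}^{(k+1)}\le1+\sum_t\min\{1,b_{tj}/p_j\}\le s_j+1.$$

Also $\sum_tv_{tj}^{(1)}=1$, so the bound on $\sum_tx_{tj}^{(K)}$ follows.

Let $(S_t^*)$ be an optimal allocation. The update rule gives $b_{tj}/v_{tj}^{(k+1)}\le\max\{b_{tj},p_j\}$. At most $s_j$ optimal bundles contain $j$, so

$$\sum_{t:\,j\in S_t^*}\frac{b_{tj}}{v_{tj}^{(k+1)}}\le s_jp_j+\sum_t(b_{tj}-p_j)_+=\psi_j(p_j)+\sum_tb_{tj}.$$

Summing over $j$ and using (9) and (10), we obtain

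$$\sum_t\sum_{j\in S_t^*}h_{tj}^{(k)}\frac{v_{tj}^{(k)}}{v_{tj}^{(k+1)}}\le\sum_t\langle h_t^{(k)},v_t^{(k)}\rangle+2mG+1.\tag{11}$$

To bound the left side from below, define, for $j\in S_t^*$,

$$c_{tj}^{(k)}=\omega_k\Big[g_t\big(x_t^{(k)}\vee\mathbf 1_{S_t^*\cap[j]}\big)-g_t\big(x_t^{(k)}\vee\mathbf 1_{S_t^*\cap[j-1]}\big)\Big]+\ell_{tj}.$$

The bracket equals $(1-x_{tj}^{(k)})\nabla_jg_t(x_t^{(k)}\vee\mathbf 1_{S_t^*\cap[j-1]})$. It is non-negative, non-increasing in $k$, and at most $\nabla_jg_t(x_t^{(k)})$. Hence $0\le c_{tj}^{(k)}\le h_{tj}^{(k)}$ and $c_{tj}^{(k-1)}\ge(1-\frac1K)c_{tj}^{(k)}$. Let $C_k$ be the sum of all the $c_{tj}^{(k)}$. Telescoping over $j$, and using monotonicity and submodularity, we have

$$\sum_t\Big[\omega_k\big(g_t(\mathbf 1_{S_t^*})-g_t(x_t^{(k)})\big)+\langle\ell_t,\mathbf 1_{S_t^*}\rangle\Big]\le C_k\le\mathrm{OPT}.\tag{12}$$

Fix $t$ and $j\in S_t^*$, drop these subscripts, and let $\mu_k=\ln(1/v^{(k)})\in[0,\ln T]$. Using $e^z\ge1+z$ and summation by parts, we get

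$$\sum_{k=1}^Kh^{(k)}\frac{v^{(k)}}{v^{(k+1)}}\ge\sum_{k=1}^Kc^{(k)}(1+\mu_{k+1}-\mu_k)\ge\sum_{k=1}^Kc^{(k)}-\Big(c^{(1)}+\frac1K\sum_{k=1}^Kc^{(k)}\Big)\ln T.$$

We sum this over $t$ and $j$. By (11) and the upper bound in (12),

$$\sum_{k,t}\langle h_t^{(k)},v_t^{(k)}\rangle\ge\sum_kC_k-2\,\mathrm{OPT}\ln T-K(2mG+1).\tag{13}$$

Next, since $\nabla g_t$ is order-reversing and $\omega_{k+1}=(1+\frac1K)\omega_k$,

$$\frac1K\Big[\langle h_t^{(k)},v_t^{(k)}\rangle+\omega_kg_t(x_t^{(k)})\Big]\le\omega_{k+1}g_t(x_t^{(k)})-\omega_kg_t(x_t^{(k-1)})+\langle\ell_t,x_t^{(k)}-x_t^{(k-1)}\rangle.$$

Writing $\rho=\frac{2\ln T}K\mathrm{OPT}+2mG+1$, we conclude that

$$\begin{aligned}\sum_tf_t(x_t^{(K)})&\overset{(a)}\ge\frac1K\sum_{k,t}\Big[\langle h_t^{(k)},v_t^{(k)}\rangle+\omega_kg_t(x_t^{(k)})\Big]\\&\overset{(b)}\ge\sum_t\Big[(1-\omega_1)g_t(\mathbf 1_{S_t^*})+\langle\ell_t,\mathbf 1_{S_t^*}\rangle\Big]-\rho\\&\overset{(c)}\ge\Big(1-\frac\kappa e-\frac1K\Big)\mathrm{OPT}-\rho,\end{aligned}$$

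where (a) telescopes the previous inequality with $\omega_{K+1}=1$, (b) uses (12), (13) and $\frac1K\sum_{k=1}^K\omega_k=1-\omega_1$, and (c) uses $\omega_1\le\frac1e+\frac1K$ and $g_t(\mathbf 1_S)\le\kappa F_t(S)$. The choice of $K$ gives the result. □

**Theorem 5.** *Let $F_1,\dots,F_T:2^V\to[0,1]$ be monotone submodular, with $F_t(\emptyset)=0$ and total curvature at most $\kappa$. For arbitrary supplies, $0<\epsilon\le1$ and $0<\gamma<1$, Algorithm 4 is $\epsilon$-jointly differentially private, its allocation is feasible with probability at least $1-\zeta$, and*

$$\mathbb E[W]\ge\Big(1-\frac\kappa e-\gamma\Big)\mathrm{OPT}-\mathcal O\Big(\frac m\epsilon\Big(\frac{\Lambda^2}\gamma+\Lambda^5\Big)\Big).$$

*It uses only value queries, does not need to know $\kappa$, and runs in time polynomial in $T,m,\Lambda,1/\epsilon$ and $1/\gamma$.*

*Proof.* Each menu is a function of the agent's record and the published prices. By Lemma 5 and the proof of Theorem 3, the full transcript is $\epsilon$-differentially private, and Theorem 1 applies. Feasibility and the running time follow from Theorem 3, where now $L=\mathcal O(\Lambda)$.

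Give each agent the uniform lottery over its sampled bundles. By Hoeffding's inequality, with probability at least $1-\frac1{2T}$, every such lottery has value within $1/T$ of $f_t(x_t^{(K)})$ and marginals within $1/T$ of $x_t^{(K)}$. On the event of Lemma 5, these lotteries use at most $s_j+2$ copies of good $j$. Moving at most two units of probability per good to $\emptyset$ makes them feasible.

Thus, with probability at least $1-\frac1T$, the fractional optimum of the menus is at least $(1-\frac\kappa e-\gamma)\mathrm{OPT}-2mG-2m-2$. The remaining event costs at most $1$ in expectation, since $\mathrm{OPT}\le T$. Applying Theorem 3 and substituting $G=\mathcal O(\frac{\Lambda^2}{\gamma\epsilon})$ completes the proof. □

The valuations in Theorem 4 have curvature $0$. So for $\kappa=0$ and any fixed $\gamma<\frac1{13}$, the additive term in Theorem 5 is optimal up to logarithmic factors.

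## 5 Conclusion

We showed that, for values in $[0,1]$, the worst-case cost of joint differential privacy under $m$ supply or knapsack constraints is $m/\epsilon$ up to logarithmic factors. For monotone submodular valuations under supply constraints, the same order of loss is attainable in polynomial time at any fixed ratio below $1-\frac\kappa e$. We have not determined the correct power of the logarithm. It also remains open whether Theorem 3 can be implemented in polynomial time with demand queries, and whether $\gamma$ can be removed from Theorem 5.
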